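# Consistent selection of the number of breakpoints in flux distributions of astrophysical source populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The flux distribution of a population of astrophysical sources is often described by a broken power law fitted to Poisson photon counts. Wong, Baines, Aue, Lee and Kashyap proved that maximum likelihood is strongly consistent when the number of pieces is known, and left the case of an unknown number open. This paper treats that case, allowing unequal effective areas and background, with no bound on the number of pieces or on the parameters.

If $\beta_*$ is the bright-end slope, then $d$ superfluous pieces raise the maximized log-likelihood by $\{\lceil d/2\rceil/(2\beta_*)+o(1)\}\log n$ almost surely. BIC is consistent if and only if $\beta_*>1/2$. It selects exactly one piece too many when $1/4<\beta_*<1/2$, and polynomially many pieces when $\beta_*<1/4$. Adding the total photon count to the sample size in the penalty gives a procedure that is strongly consistent and asymptotically normal at every parameter value.

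## 1. Introduction

The number of astronomical sources brighter than a given flux is commonly summarized by a $\log N$–$\log S$ curve made of a few line segments. The slopes and breaks have physical interpretations, so the number $B$ of segments is itself a scientific conclusion. Wong et al. (2014) modeled the fluxes by a $B$-piece Pareto distribution and the photon counts by Poisson variables. They fitted the model by maximum likelihood and chose $B$ by AIC or BIC. Models of this kind remain in use; see, for example, Autenrieth et al. (2026).

Theorem 1 of Wong et al. (2014) gives strong consistency of the maximum likelihood estimator for known $B$, equal effective areas and no background. Those authors outline how the last two restrictions could be relaxed, and they leave the case of unknown $B$ open. We know of no later solution.

Order selection is better understood in neighboring problems. Yao (1988) proved consistency of BIC for changes in a normal mean, and Keribin (2000) proved it for finite mixtures with compact parameters and bounded order. Gassiat and van Handel (2013) removed the bound on the order and showed that the minimal penalty for location mixtures with bounded parameters is of order $\log\log n$. Mendes (2026) treats nonidentifiable regression models with a slowly growing number of candidates. For a blurred step function of bounded height, Boysen and Munk (2008) obtained normal limits for the jump locations and recovered the number of jumps with a penalty polynomial in $n$.

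These results do not determine what BIC does for broken power laws, where a fitted piece can be arbitrarily short, steep and bright. If the fluxes were observed directly, the likelihood would be unbounded, as is well known for hazard rates with a change point [Nguyen, Rogers and Walker (1984), Yao (1986)]. Poisson noise makes it finite. We show that the remaining gain from overfitting has the same order as the BIC penalty, so that the exact constant decides consistency.

In this paper we find that constant for every number of superfluous pieces, together with a bound that is uniform in $B$. This identifies the minimal penalty, describes what is selected below it, and yields a criterion that is consistent for all slopes.

Section 2 states the model and Section 3 treats known $B$. Section 4 defines the selection rules, Section 5 contains the main results, and Section 6 discusses their scope. All proofs are in the Appendix.

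## 2. Background and problem specification

Let $\Theta_B$ be the set of all $\theta=(\beta_1,\dots,\beta_B,\tau_1,\dots,\tau_B)$ with $\beta_j>0$ and $0<\tau_1<\dots<\tau_B$. With $\beta_0=0$, the $B$-piece Pareto distribution $F_\theta$ has survival function $\bar F_\theta$ given by
$$
\log\bar F_\theta(e^u)=-\sum_{j=1}^B(\beta_j-\beta_{j-1})(u-\log\tau_j)_+ . \tag{1}
$$
We identify $\theta$ with $F_\theta$, and call every $\tau_j$, including $\tau_1$, a breakpoint. The pairs $(S_i,Y_i)$ are independent, with
$$
S_i\sim F_0=F_{\theta_0},\qquad Y_i\mid S_i\sim\operatorname{Poisson}(A_iS_i+b_i). \tag{2}
$$
Only the counts $Y_i$ are observed. The effective areas $A_i$ and backgrounds $b_i$ are known constants. The following assumption is in force throughout.

**Assumption 1.** The true parameter $\theta_0$ lies in $\Theta_{B_0}$ and its adjacent slopes are distinct. There are constants with $0<A_-\le A_i\le A_+<\infty$ and $0\le b_i\le b_+<\infty$ for all $i$.

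Write $\beta_*$ for the last slope of $\theta_0$, and put
$$
\alpha=\frac1{2\beta_*}.
$$
Let $g(y;\mu)$ be the Poisson probability function. For a finite measure $F$, let $p_{i,F}(y)=\int g(y;A_is+b_i)\,F(ds)$, and write $p_i=p_{i,F_0}$. The log-likelihood ratio and its maximum over the $B$-piece model are
$$
\ell_n(F)=\sum_{i=1}^n\log\frac{p_{i,F}(Y_i)}{p_i(Y_i)},\qquad G_n(B)=\sup_{F\in\Theta_B}\ell_n(F).
$$
By continuity, requiring distinct adjacent slopes in $\Theta_B$ would not change $G_n(B)$. Note that $G_n(B)$ is nondecreasing in $B$ and that $G_n(B_0)\ge0$.

## 3. Maximum likelihood estimation when $B$ is known

Let $I_n$ be the Fisher information at $\theta_0$ of $Y_1,\dots,Y_n$ in the model $\Theta_{B_0}$.

**Theorem 1.** *With probability one, $\ell_n$ attains its supremum over $\Theta_{B_0}$ for all large $n$, and any maximizers $\tilde\theta_n$ converge to $\theta_0$. The eigenvalues of $I_n/n$ are bounded away from zero and infinity, and*
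$$
I_n^{1/2}(\tilde\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).
$$

The sequence $(A_i,b_i)$ need not have a limiting distribution, and the counts need not have finite means. As in Boysen and Munk (2008), smoothing makes the breakpoints regular parameters.

## 4. Automated choice of $B$

Given a penalty $\lambda_n>0$ per piece, which may depend on the data, let
$$
\hat B_n\in\operatorname*{argmax}_{B\ge1}\{G_n(B)-B\lambda_n\}. \tag{3}
$$
The maximum is over all positive integers. It exists because $G_n(B)\le-\sum_i\log p_i(Y_i)$, and the maximizers do not depend on the normalization by $p_i$. Let $\hat\theta_n$ maximize $\ell_n$ over $\Theta_{\hat B_n}$. If there is no maximizer, take any point at which $\ell_n$ is within $1$ of the supremum.

Each piece has two parameters, so AIC is the choice $\lambda_n=2$ and BIC is the choice $\lambda_n=\log n$. We also consider the *photon penalty*
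$$
\lambda_n=\log\Bigl(n+\sum_{i=1}^nY_i\Bigr). \tag{4}
$$

An informal calculation motivates (4). The largest count $Y_{\max}$ is of order $n^{1/\beta_*}$. A power law spreads its probability over a range of order $Y_{\max}$, while Poisson noise has width $Y_{\max}^{1/2}$. One very steep final piece places an atom at the brightest source and gains about $\frac12\log Y_{\max}\approx\alpha\log n$. Each further atom needs two more pieces. The next section shows that, to first order, no other configuration does better.

## 5. Theoretical properties

The first result gives the exact growth of the overfitted likelihood.

**Theorem 2.** *With probability one, $\limsup_n G_n(B)/n<0$ for every $B<B_0$, and*
$$
\lim_{n\to\infty}\frac{G_n(B_0+d)}{\log n}=\frac{\lceil d/2\rceil}{2\beta_*}\qquad\text{for every }d\ge0 .
$$

The upper bound behind Theorem 2 is uniform in $d$, so it also determines the behavior of (3).

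**Theorem 3.** *With probability one, the following implications hold.*

*(a) If $\lambda_n=o(n)$ and $\liminf\lambda_n/\log n>\alpha$, then $\hat B_n=B_0$ for all large $n$, and $\hat\theta_n\to\theta_0$.*

*(b) If $\lambda_n/\log n\to\lambda\in(\alpha/2,\alpha)$, then $\hat B_n=B_0+1$ for all large $n$, and the last slope of $\hat\theta_n$ is at least $n^{\alpha-o(1)}$.*

*(c) If $\lambda_n/\log n\to\lambda\in(0,\alpha/2]$, then $\hat B_n>B_0$ for all large $n$, and*
$$
\frac{\log\hat B_n}{\log n}\to\kappa=\frac{1-4\lambda\beta_*}{1+2\beta_*}.
$$

*(d) If $\lambda_n/\log n\to0$, then $\liminf\log\hat B_n/\log n\ge1/(1+2\beta_*)$.*

Thus the minimal penalty is $(\log n)/(2\beta_*)$ per piece, and no fixed multiple of $\log n$ works for all populations. Part (d) shows that AIC always selects polynomially many pieces. For BIC the boundary case can also be decided.

**Corollary 1.** *BIC is consistent for $B_0$, weakly or strongly, if and only if $\beta_*>1/2$. More precisely:*

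| Bright-end slope | Number of pieces selected by BIC |
|---|---|
| $\beta_*>1/2$ | $B_0$ for all large $n$, almost surely |
| $\beta_*=1/2$ | $\liminf_n P(\hat B_n\ne B_0)>0$ |
| $1/4<\beta_*<1/2$ | $B_0+1$ for all large $n$, almost surely |
| $\beta_*\le1/4$ | $n^{(1-4\beta_*)/(1+2\beta_*)+o(1)}$, and more than $B_0$ for all large $n$, almost surely |

The photon penalty adapts to the unknown slope.

**Corollary 2.** *Use the penalty (4). For every $B_0$ and $\theta_0$ satisfying Assumption 1, with probability one $\hat B_n=B_0$ for all large $n$ and $\hat\theta_n\to\theta_0$. Moreover, $I_n^{1/2}(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.*

The main work is the upper bound in Theorem 2. We approximate the likelihood ratios from above by linear spaces of dimension $O(B\sqrt{\log n})$. Maximizing within one space gains only $o(B\log n)$, so the leading term is the logarithm of the number of spaces. Each breakpoint needs to be located only relative to the scales of its two adjacent pieces. The number of spaces is then governed by the upcrossings of a sequence of scales, and this produces $\lceil d/2\rceil$.

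Several tools are borrowed. The preliminary Hellinger bound follows the likelihood inequalities of Wong and Shen (1995). Polynomial approximation of a mixture kernel is familiar from Ghosal and van der Vaart (2001). The comparison of a maximum with an average over a shrunken convex set is adapted from the analysis by Blum and Kalai (1999) of the universal portfolio of Cover (1991).

## 6. Concluding remarks

The number of pieces, the breakpoints and the slopes can be estimated consistently together, with no restriction on the parameter space. Whether BIC achieves this depends only on the bright-end slope. All four simulation settings of Wong et al. (2014) have $\beta_*\ge1$ and lie in the consistent range. Their estimate for the *Chandra* Deep Field North, $0.854$ with standard error $0.224$, is about $1.6$ standard errors above the threshold.

The results hold for fixed $\theta_0$ and concern global maximization of the likelihood. A local optimizer may miss the steep pieces responsible for overfitting. The remainder in the upper bound is of order $\sqrt{\log n}\,\log\log n$ per piece, so the transitions need not be sharp in samples of a few hundred sources.

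## Appendix: Technical details

### A.1. Conventions and elementary bounds

Throughout, $N$ is a large power of two, $m=\log N$ and $N/2<n\le N$. *Eventually* means almost surely for all large $N$ and all such $n$. By the Borel–Cantelli lemma, an event indexed by $N$ that fails with probability $O(m^{-4/3})$ holds eventually. Positive constants $c,C$ may depend on the quantities in Assumption 1 and on fixed exponents, but never on $N,n,B$ or $F$.

We use the inequality of Ville (1939): a nonnegative supermartingale started at $1$ ever exceeds $t$ with probability at most $1/t$.

For $Y\sim\operatorname{Poisson}(\mu)$, Bernstein's inequality gives
$$
P(|Y-\mu|\ge t)\le2\exp\{-t^2/(2\mu+2t)\}. \tag{A.1}
$$
Fourier inversion and the identity $\operatorname{Re}(e^{it}-1)=-|e^{it}-1|^2/2$ give $|\partial_\mu^kg(y;\mu)|\le\max_{0\le w\le2}w^ke^{-\mu w^2/2}$. Hence
$$
|\partial_\mu^kg(y;\mu)|/k!\le\bigl(2/\sqrt{1\vee\mu}\bigr)^k. \tag{A.2}
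$$

Uniformly in $i$, in $y$, and in $\theta$ in a compact subset of $\Theta_{B_0}$, we have for fixed $k$
$$
p_{i,\theta}(y)\asymp(1+y)^{-1-\beta_{B_0}},\qquad
\int g(y;A_is+b_i)|\log s|^k\,F_\theta(ds)\le C\log^k(2+y)\,p_{i,\theta}(y). \tag{A.3}
$$
Indeed, $\mu\mapsto g(y;\mu)$ is a gamma density with mass $O(e^{-cy})$ outside $[y/2,2y]$. The density of $F_\theta$ times $|\log s|^k$ is bounded, and it is of order $y^{-1-\beta_{B_0}}\log^ky$ when $y$ is large and $A_is+b_i\in[y/2,2y]$. Bounded $y$ are covered by positivity and compactness.

In particular, $P(Y_i>y)\asymp y^{-\beta_*}$ for $y\ge1$. Therefore, eventually,
$$
\max_{i\le N}Y_i\le N^{2/\beta_*},\qquad \max_{i\le N}\{-\log p_i(Y_i)\}\le Cm. \tag{A.4}
$$

### A.2. Identifiability and a preliminary bound

Define
$$
H_n(F)=\sum_{i\le n}\sum_y\bigl(\sqrt{p_{i,F}(y)}-\sqrt{p_i(y)}\bigr)^2 .
$$
Let $u_*$ be one plus the logarithm of the last true breakpoint.

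**Lemma 1.** *(i) For each weak neighborhood $\mathcal U$ of $F_0$ there is $c>0$ such that $H_n(F)\ge cn$ for every distribution $F\notin\mathcal U$.*

*(ii) There is a weak neighborhood of $F_0$ in which every broken Pareto distribution has at least $B_0$ breakpoints below $e^{u_*}$. Within $\Theta_{B_0}$, weak convergence of $F_\theta$ to $F_0$ implies $\theta\to\theta_0$.*

*Proof.* Consider the compact space of probability measures on $[0,\infty]$, with $g(y;\infty)=0$. The affinity $\sum_y\sqrt{p_F(y)p_{F_0}(y)}$ is jointly continuous in $(F,A,b)$, because the Cauchy–Schwarz inequality and (A.3) control its tail uniformly. It equals one only if $p_F=p_{F_0}$. In that case
$$
\sum_yz^yp_F(y)=e^{-(1-z)b}\int e^{-(1-z)As}\,F(ds),\qquad0\le z<1,
$$
and uniqueness of Laplace transforms gives $F=F_0$. Compactness proves (i).

Let $F_k\to F_0$ weakly. The functions $\log\bar F_k(e^u)$ then converge pointwise. A limit of affine functions is affine, whereas $\log\bar F_0(e^u)$ has a kink at each true breakpoint. So every neighborhood of a true breakpoint contains a breakpoint of $F_k$ for large $k$. If $F_k\in\Theta_{B_0}$, the breakpoints therefore converge. The slopes converge too, being difference quotients of (1). ∎

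**Lemma 2.** *(i) For fixed $\gamma,K>0$, the functions $(i,y)\mapsto p_{i,F}(y)$ on $y\le N^\gamma$, with $F\in\Theta_B$, have an $N^{-K}$-net in the supremum norm of size at most $e^{CBm}$.*

*(ii) Eventually, for all $B$ and all $F\in\Theta_B$,*
$$
\ell_n(F)\le-H_n(F)+CBm. \tag{A.5}
$$

*Proof.* Integration by parts gives
$$
p_{i,F}(y)=g(y;b_i)+\int_0^\infty\bar F(s)\,\partial_sg(y;A_is+b_i)\,ds,
$$
and $|\partial_sg|\le A_+$. For a large constant $K_1$, the range outside $[N^{-K_1},N^{K_1}]$ contributes $o(N^{-K})$. For the upper range this follows from (A.1), since $g$ decreases in $s$ there. It thus suffices to approximate $\bar F$ in $L^1[N^{-K_1},N^{K_1}]$.

On $[-K_1m,K_1m]$, the graph of $\min\{-\log\bar F(e^u),2K_1m\}$ is a monotone polygon with at most $B+3$ vertices. Round both coordinates of each vertex down to a multiple of $N^{-3K_1}$. There are at most $e^{CBm}$ outcomes. Two monotone graphs with the same outcome are $O(mN^{-3K_1})$ apart in $L^1(du)$. The corresponding survival functions are $O(N^{-K_1})$ apart in $L^1(ds)$. This proves (i).

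For (ii), take $\gamma=2/\beta_*$ and $K$ large. By (i), there is a list of $e^{CBm}$ functions $q$, vanishing for $y>N^\gamma$, such that each $F$ satisfies $p_{i,F}\le q_i\le p_{i,F}+2N^{-K}$ on $y\le N^\gamma$ for some $q$ in the list. Markov's inequality and a union bound over $q,n,B$ show that, eventually,
$$
\frac12\sum_{i\le n}\log\frac{q_i(Y_i)}{p_i(Y_i)}\le\sum_{i\le n}\log\sum_y\sqrt{q_i(y)p_i(y)}+CBm .
$$
The sum on the right is at most $-H_n(F)/2+1$. Now use (A.4). ∎

Lemmas 1 and 2 show that eventually $G_n(B)\le-cn$ for $B<B_0$. This is the first assertion of Theorem 2.

### A.3. Proof of Theorem 1

By Lemmas 1 and 2, the set $\{\theta\in\Theta_{B_0}:\ell_n(\theta)\ge0\}$ eventually lies in any given compact neighborhood of $\theta_0$. This gives existence and strong consistency.

Write
$$
p_{i,\theta}(y)=\sum_j\int_{\tau_j}^{\tau_{j+1}}g(y;A_is+b_i)\,c_j(\theta)s^{-\beta_j-1}\,ds,
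$$
where $\tau_{B_0+1}=\infty$ and the $c_j$ are smooth and positive. Differentiation in $\theta$ produces powers of $\log s$ under the integral, and boundary terms that decay faster than any power of $y$. By (A.3), derivatives of order $k\le3$ are bounded near $\theta_0$ by $C\log^k(2+y)\,p_{i,\theta}(y)$.

Hence differentiation and summation over $y$ commute. The first three derivatives of $\log p_{i,\theta}(Y_i)$ are bounded by $C\log^3(2+Y_i)$, all of whose moments are bounded uniformly in $i$. The information $I(A,b)$ of one observation is continuous in $(A,b)$.

Suppose that $w^TI(A,b)w=0$. Then $w^T\nabla p_{\theta_0}(y)=0$ for all $y$. Now
$$
\sum_yz^yp_\theta(y)=e^{-(1-z)b}\Bigl\{1-(1-z)A\int_0^\infty e^{-(1-z)As}\bar F_\theta(s)\,ds\Bigr\}.
$$
Near $\theta_0$, $\bar F_\theta(s)$ is Lipschitz in $\theta$ uniformly in $s$, and it is differentiable at $\theta_0$ for all but finitely many $s$. Differentiating and using uniqueness of Laplace transforms gives $w^T\nabla\log\bar F_{\theta_0}(e^u)=0$ for almost every $u$.

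By (1), this function has slope $-w_{\beta_j}$ on the $j$th piece and a jump $(\beta_j-\beta_{j-1})w_{\tau_j}/\tau_j$ at $\log\tau_j$. Thus $w=0$. By compactness, the eigenvalues of $I(A,b)$ are bounded away from zero and infinity.

Lyapunov's theorem now shows that $I_n^{-1/2}\nabla\ell_n(\theta_0)$ is asymptotically standard normal. Chebyshev's inequality gives $-\nabla^2\ell_n(\theta_0)=I_n+o_P(n)$, and the third derivatives are $O_P(n)$ uniformly near $\theta_0$. Taylor expansion of $\nabla\ell_n(\tilde\theta_n)=0$ completes the proof. ∎

### A.4. Approximation by linear spaces

This subsection is deterministic. Fix $\gamma>0$ and set
$$
X=N^\gamma,\qquad\omega=\gamma(1+\beta_*)+6,\qquad\eta=e^{-\sqrt m},\qquad D=\lceil2\omega\sqrt m\rceil,
$$
$$
u_0=-\sqrt m,\qquad u_+=\log(2X/A_-),\qquad\Lambda=u_+/2 .
$$
By (A.1), a flux above $e^{u_+}$ produces a count $y\le X$ with probability at most $e^{-cX}$.

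We consider functions $v_i(y)$ on the finite set $\{i\le N,\ y\le X\}$. When evaluating them at $Y_i$, we set $v_i(y)=1$ for $y>X$. For a measure $F$, let $(RF)_i(y)=p_{i,F}(y)/p_i(y)$ on this set. For nonnegative $v,w$, let
$$
H_n(v,w)=\sum_{i\le n}E\bigl(\sqrt{v_i(Y_i)}-\sqrt{w_i(Y_i)}\bigr)^2 .
$$
This is jointly convex in $(v,w)$, and $H_n(RF,1)\le H_n(F)$.

**The scales of a distribution.** Given $F\in\Theta_B$, let $u_1<\dots<u_J$ be those of its log-breakpoints that lie in $(u_0,u_+]$ and satisfy $\bar F(e^{u_j})\ge N^{-\omega}$. Let $u_{J+1}$ be the next log-breakpoint after $u_J$, or $\infty$ if there is none.

For $0\le j\le J$, call $[u_j,u_{j+1})$ piece $j$. Let $L_j$ be its length and $\nu_j\ge0$ its slope, and put $\sigma_j=\min(L_j,1/\nu_j,1)$. For $j<J$ we have $\nu_jL_j\le\omega m$ and $L_j\le Cm$, so
$$
L_j\le Cm\,\sigma_j\qquad(j<J). \tag{A.6}
$$
Call the index $j$ *far* if $u_j>u_*$. Define
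$$
a_j=\begin{cases}\lceil\min\{\log(1/\sigma_j),\Lambda\}\rceil,&j\text{ far},\\0,&\text{otherwise},\end{cases}
\qquad U(F)=\sum_{j=1}^J(a_j-a_{j-1})_+ . \tag{A.7}
$$

**Lemma 3.** *If $F\in\Theta_B$ has at most $d\le B$ breakpoints above $e^{u_*}$, then*
$$
U(F)\le\lceil d/2\rceil(\gamma m/2-\log B)_++CB\log m .
$$

*Proof.* We have $U(F)=\sum_{0\le k<\Lambda}U_k$, where $U_k=\#\{j:a_{j-1}\le k<a_j\}$. The indices counted by $U_k$ are far, and no two of them are consecutive. The far indices form a run of length at most $d$, so $U_k\le\lceil d/2\rceil$.

For all but at most one of the counted indices, $j-1$ is also far, and then $L_{j-1}\ge e^{-k}$. These lengths sum to at most $Cm$, so $U_k\le Cme^k$. Use this bound for $k\le\log(B/m)$, where it sums to at most $CB$, and use the first bound for the remaining $k$. ∎

**Lemma 4.** *For $B\le N^2$ and integers $0\le k\le CBm$, there are collections $\mathcal V_{B,k}$ of at most $\exp(k+CB\sqrt m)$ linear spaces with the following properties. Each space contains the constants and has dimension at most $CB\sqrt m$. For each $F\in\Theta_B$ there are $V\in\mathcal V_{B,U(F)}$ and $v\in V$ with*
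$$
RF\le v\le N^\omega,\qquad H_n(v,RF)\le C\eta^2m^2\{H_n(F)+1\}. \tag{A.8}
$$

*Proof.* We work on the log-flux scale. Let $\varphi$ and $\varphi_0$ be the densities of $\log S$ under $F$ and $F_0$. Let $F^\circ$, with density $\varphi^\circ$, be obtained by continuing piece $J$ to infinity. (If $\nu_J=0$, this measure is zero.) It differs from $F$ only beyond $u_{J+1}$. Either $u_{J+1}>u_+$, or both measures have mass at most $N^{-\omega}$ there. Thus $|p_{i,F}(y)-p_{i,F^\circ}(y)|\le CN^{-\omega}$ for $y\le X$.

*Step 1: windows.* For $1\le j\le J$, put
$$
\delta_j=\eta^2\exp\{-\max(a_{j-1},a_j)\}.
$$
Note that $\delta_j\ge N^{-\gamma}$. Let $z_j$ be a multiple of $\delta_j$ nearest to $u_j$, and let
$$
W_j=[z_j-2\delta_j,z_j+2\delta_j]\supset[u_j-\delta_j,u_j+\delta_j].
$$
Set $W_0=(-\infty,u_0+1]$, $z_0=u_0$ and $\delta_0=1$. Call $W_j$ *wide* if $j\ge1$ and $\delta_j>\eta e^{-u_j/2}$, and *narrow* otherwise.

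*Step 2: an upper bracket on the wide windows.* Let $W_j$ be wide. Since $\delta_j\le\eta^2$ and $u_j\le2\Lambda$, we have $u_j>2\sqrt m$ and $\max(a_{j-1},a_j)<\Lambda$.

Take $k\in\{j-1,j\}$. If $k$ is far, then $\sigma_k\ge e^{-a_k}\ge\delta_j/\eta^2$. Otherwise $k=j-1$ and $L_k\ge1$, so $\sigma_k\ge c/m$ by (A.6). Therefore $h_j=\delta_j/(\eta^2m^2)$ satisfies
$$
h_j\le C\min(\sigma_{j-1},\sigma_j)/m,\qquad h_j^2e^{u_j}\ge\eta^{-2}m^{-4}. \tag{A.9}
$$
It follows that, for wide windows, the intervals $[u_j-8h_j,u_j+8h_j]\supset W_j$ are pairwise disjoint. Each lies above $u_*$ and within the two pieces adjacent to $u_j$. On either half of such an interval, $\rho=\sqrt{\varphi/\varphi_0}$ is a multiple of an exponential function with rate $O(1/(mh_j))$.

Consider the four intervals $I=u_j\pm[2h_j,3h_j]$ and $I=u_j\pm[6h_j,7h_j]$. Let $I^+$ be the closed $h_j$-neighborhood of $I$, and let $e_I=\min_{I^+}|\rho-1|$. On each side of $u_j$, the two sets $I^+$ are a distance $h_j$ apart, and $\rho'$ has constant sign and varies by at most a factor of two. Extrapolating from the two minimizers on each side gives
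$$
\varepsilon_j:=\sup_{W_j}|\rho-1|\le C\sum_Ie_I .
$$

We next bound $e_I$ by the Hellinger distance between the laws of the counts. Let $E_{i,I}$ be the event $\{Y_i\in A_ie^I+b_i\}$, and let $\psi(u)$ be its conditional probability given $\log S_i=u$. By (A.1) and (A.9), $\psi\le N^{-4}$ outside $I^+$, and $\psi\ge1/2$ on the middle half of $I$.

The mean value theorem gives $\int_{I^+}\psi\varphi=\rho(u')^2\int_{I^+}\psi\varphi_0$ for some $u'\in I^+$. Hence
$$
\Bigl(\sqrt{P_F(E_{i,I})}-\sqrt{P_{F_0}(E_{i,I})}\Bigr)^2\ge c\,e_I^2\,h_j\varphi_0(u_j)-CN^{-4}.
$$
For each $i$, these events are disjoint over all $I$ and $j$. The left sides therefore sum to at most the $i$th term of $H_n(F)$. Summing over $i\le n$ gives
$$
n\sum_{j\text{ wide}}\varepsilon_j^2h_j\varphi_0(u_j)\le C\{H_n(F)+1\}.
$$

Define a measure $F^+\ge F^\circ$ by the density $\varphi^+=(1+\varepsilon_j)^2\varphi_0$ on each wide $W_j$, and $\varphi^+=\varphi^\circ$ elsewhere. Since $\int_{W_j}\varphi_0\le C\eta^2m^2h_j\varphi_0(u_j)$,
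$$
n\int\bigl(\sqrt{\varphi^+}-\sqrt{\varphi^\circ}\bigr)^2\le C\eta^2m^2\{H_n(F)+1\}. \tag{A.10}
$$
Hellinger distance decreases under a Markov kernel, so the right side also bounds $H_n(RF^+,RF^\circ)$. As $H_n(F)\le2n$, (A.10) also shows that $F^+$ has mass at most $3$.

*Step 3: the linear space.* Let $P_j$ be the interval, possibly empty, from the right end $l_j$ of $W_j$ to the left end of $W_{j+1}$. For $j=J$ let it extend to infinity. Each $P_j$ lies in piece $j$. The $P_j$ and the wide windows are pairwise disjoint, and the rest of the line is covered by the narrow windows. Split $F^+$ accordingly, assigning overlaps of narrow windows arbitrarily.

On a wide window, $F^+$ is a multiple of $F_0$. Its contribution is a multiple of the single function $R(F_0|_{W_j})$.

On the flux scale, a narrow window with left end $s_j$ has length at most $C\eta\sqrt{1\vee s_j}$. By (A.2), the Taylor polynomial of $s\mapsto g(y;A_is+b_i)$ at $s_j$, of degree $D-1$, has error at most $(C\eta)^D\le N^{-\omega}$ on this window. We therefore use the $D$ functions
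$$
\partial_s^rg(y;A_is+b_i)\big|_{s=s_j}\big/p_i(y),\qquad0\le r<D .
$$

On $P_j$, the density is $\varphi^\circ(l_j)e^{-\nu_j(u-l_j)}$, with $\varphi^\circ(l_j)\le\nu_j$. If $\nu_j>N^\omega$, its mass is at most $e^{-\nu_j\delta_j}\le N^{-\omega}$. If $\nu_j<N^{-\omega-1}$, its mass below $u_+$ is at most $N^{-\omega}$. In these two cases we discard it.

Otherwise choose an integer power $\nu_j'$ of $1+\eta$ with $\nu_j'\le\nu_j<(1+\eta)\nu_j'$. Expanding $e^{-(\nu_j-\nu_j')(u-l_j)}$ to degree $D-1$ gives an $L^1$ error of at most
$$
\int_0^\infty\nu_je^{-\nu_j't}\frac{(\eta\nu_j't)^D}{D!}\,dt\le2\eta^D\le N^{-\omega}.
$$
Here we use the images under $R$ of the $D$ measures $(u-l_j)^re^{-\nu_j'(u-l_j)}1_{P_j}(u)\,du$, $0\le r<D$.

Let $V$ be spanned by the constant function and all the functions just listed. Include both the wide and the narrow generators for every window. Then $V$ is determined by $J$, $(a_j)$, $(z_j)$ and $(\nu_j')$, counting "discarded" as a value of $\nu_j'$. Its dimension is at most $CB\sqrt m$.

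The total error in $p_{i,F^+}(y)$ is at most $CBN^{-\omega}$, and $p_i(y)\ge cN^{6-\omega}$ for $y\le X$. So some $\tilde v\in V$ satisfies $|\tilde v-RF^+|\le N^{-3}$. Likewise $|RF-RF^\circ|\le N^{-3}$. The function $v=\tilde v+2N^{-3}$ now satisfies (A.8), by (A.10) and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$.

*Step 4: counting.* Let $\mathcal V_{B,k}$ consist of the spaces arising from those $F\in\Theta_B$ with $U(F)=k$. There are at most $\exp(CB\sqrt m)$ choices of $J$, $(a_j)$ and $(\nu_j')$. By (A.6),
$$
|z_j-z_{j-1}|\le L_{j-1}+\delta_{j-1}+\delta_j\le Cme^{-a_{j-1}}.
$$
Given $z_{j-1}$ and the sequence $(a_j)$, there are thus at most $Cm\eta^{-2}\exp\{(a_j-a_{j-1})_+\}$ choices of $z_j$. Multiplying over $j$ gives the stated count. ∎

### A.5. The upper bound

**Proposition 1.** *Fix $\gamma>0$. Eventually, for all $B\le N^2$ and $F\in\Theta_B$,*
$$
\ell_n(F)\le U(F)+CB\sqrt m\log m+Cm^3N^{1-\gamma\beta_*}. \tag{A.11}
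$$
*Moreover, eventually, for all $B\ge B_0$,*
$$
G_n(B)\le\Bigl\lceil\frac{B-B_0}2\Bigr\rceil\Bigl(\frac{\gamma m}2-\log B\Bigr)_++CB\sqrt m\log m+Cm^3N^{1-\gamma\beta_*}. \tag{A.12}
$$

*Proof.* For positive $v$, define
$$
\Phi_n(v)=\sum_{i\le n}\bigl\{\log v_i(Y_i)-E[v_i(Y_i)-1]\bigr\}.
$$
This is concave in $v$, and $\Phi_n(1)=0$. Since $xe^{1-x}\le1$, the process $e^{\Phi_n(v)}$, $0\le n\le N$, is a supermartingale.

By Markov's inequality, eventually at most $m^2N^{1-\gamma\beta_*}$ of the first $N$ counts exceed $X$. Also $E[(RF)_i(Y_i)-1]\le P(Y_i>X)$. Together with (A.4), this gives
$$
\ell_n(F)\le\Phi_n(RF)+Cm^3N^{1-\gamma\beta_*}. \tag{A.13}
$$

*Step 1: two uniform inequalities.* Put $\xi=1/m$ and $\mathcal K_V=\{v\in V:\xi\le v\le N^\omega\}$. Let $\mathcal R_B$ consist of the functions $(1-\xi)RF+\xi$ with $F\in\Theta_B$, together with all members of $\mathcal K_V$ for $V\in\bigcup_k\mathcal V_{B,k}$.

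By Lemmas 2(i) and 4 and the volume bound for nets in finite dimension, $\mathcal R_B$ contains an $N^{-3}$-net of size at most $\exp(CBm^{3/2})$. We claim that eventually, for all $B\le N^2$, all $r,w\in\mathcal R_B$ and $t\in\{1,m^2\}$,
$$
t\sum_{i\le n}\log\frac{r_i}{w_i}(Y_i)\le\sum_{i\le n}\log E\Bigl(\frac{r_i}{w_i}\Bigr)^t+Bm^2
\le\sum_{i\le n}E\Bigl[\Bigl(\frac{r_i}{w_i}\Bigr)^t-1\Bigr]+Bm^2. \tag{A.14}
$$
For pairs from the net, the first inequality holds with $Bm^2-1$ by Markov's inequality and a union bound. Passing to the net changes each side by at most $2m^3N^{-2}$, because all functions are at least $\xi$. This proves the claim.

Taking $r=1$ and $t=1$ in (A.14) gives
$$
\Phi_n(w)\ge-\sum_{i\le n}E\frac{(w_i-1)^2}{w_i}-Bm^2\ge-4mH_n(w,1)-Bm^2. \tag{A.15}
$$

Next suppose that $r\le w$. Put $\Delta=1-r/w$ and $t=m^2$. Since $(1-\Delta)^t-1\le-t\Delta+t^2\Delta^2/2$, (A.14) gives
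$$
\Phi_n(r)-\Phi_n(w)\le\sum_{i\le n}E\bigl[(w_i-1)\Delta_i+m^2\Delta_i^2/2\bigr]+B .
$$
Now $\Delta\le2(\sqrt w-\sqrt r)/\sqrt w$ and $w\ge1/m$. By the Cauchy–Schwarz inequality,
$$
\Phi_n(r)-\Phi_n(w)\le4\sqrt{mH_n(w,1)H_n(w,r)}+2m^3H_n(w,r)+B. \tag{A.16}
$$

*Step 2: maximization within one space.* Fix $V\in\mathcal V_{B,k}$, and let
$$
\mathcal K_{V,n}=\{w\in\mathcal K_V:H_n(w,1)\le Bm^2\}.
$$
These are nonrandom convex bodies in $V$, decreasing in $n$. By convexity, all of them contain $1+N^{-\omega-1}(\mathcal K_V-1)$. Their volumes thus differ by a factor of at most $N^{(\omega+1)\dim V}$.

Group the indices $n$ by the integer part of $\log_2\operatorname{vol}\mathcal K_{V,n}$. There are at most $CBm^2$ groups. Let $\Pi_V$ be the equal mixture of the uniform distributions on the largest body of each group. Then
$$
\Pi_V(E)\ge\frac{\operatorname{vol}E}{CBm^2\operatorname{vol}\mathcal K_{V,n}}\qquad\text{for Borel sets }E\subset\mathcal K_{V,n}.
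$$
The process $\int e^{\Phi_n}\,d\Pi_V$ is a supermartingale. Apply Ville's inequality at the level $|\mathcal V_{B,k}|B^3m^3$ and sum over $V,k,B$. The total failure probability is $O(m^{-2})$. So eventually, for all $B$, $k$ and $V\in\mathcal V_{B,k}$,
$$
\log\int e^{\Phi_n}\,d\Pi_V\le k+CB\sqrt m .
$$

By (A.15), $\Phi_n\ge-5Bm^3$ on $\mathcal K_{V,n}$. Let $w\in\mathcal K_{V,n}$. The set $(1-m^{-3})w+m^{-3}\mathcal K_{V,n}$ lies in $\mathcal K_{V,n}$ and has relative volume $m^{-3\dim V}$. By concavity, $\Phi_n\ge(1-m^{-3})\Phi_n(w)-5B$ on this set. Restricting the integral to it, and recalling that $k\le CBm$, we obtain
$$
\Phi_n(w)\le k+CB\sqrt m\log m\qquad\text{for all }w\in\mathcal K_{V,n}. \tag{A.17}
$$

*Step 3: proof of (A.11).* We may assume $\ell_n(F)\ge0$, so that $H_n(F)\le CBm$ by (A.5). Take $V$ and $v$ from Lemma 4, and put
$$
r=(1-\xi)RF+\xi,\qquad w=(1-\xi)v+\xi .
$$
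Then $r\le w$. By convexity, $H_n(w,r)\le C\eta^2m^3B$ and $H_n(r,1)\le CBm$. Hence $H_n(w,1)\le CBm$, and $w\in\mathcal K_{V,n}$.

Since $\eta$ is smaller than any power of $1/m$, concavity and (A.16) give
$$
(1-\xi)\Phi_n(RF)\le\Phi_n(r)\le\Phi_n(w)+2B .
$$
Now (A.17), the bound $\xi U(F)\le CB$ and (A.13) prove (A.11).

*Step 4: proof of (A.12).* Suppose that $B\le N/m^2$ and $\ell_n(F)\ge0$. Then $H_n(F)=o(n)$ uniformly, so by Lemma 1 at most $B-B_0$ breakpoints exceed $e^{u_*}$. Apply Lemma 3 and (A.11).

If $N/m^2<B\le N^2$, apply Lemma 3 with $d=B$. The extra cost is $O(B_0m)=O(B)$. If $B>N^2$, then $G_n(B)\le CNm\le B$ by (A.4). ∎

### A.6. The lower bound

**Proposition 2.** *(i) For each fixed $K\ge1$, almost surely $\liminf G_n(B_0+2K-1)/\log n\ge K\alpha$.*

*(ii) Fix $\kappa'\in(0,1)$. Eventually there is an integer $K_n\ge N^{\kappa'}/4$ such that*
$$
G_n(B_0+2K_n)\ge K_nm\bigl[\alpha\{1-(1+2\beta_*)\kappa'\}-o(1)\bigr].
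$$

*Proof.* Take $M=m^{1/6}$ for (i) and $M=N^{\kappa'}$ for (ii). Define $x$ by $\bar F_0(x)=M/N$, so that
$$
\log x=(m-\log M)/\beta_*+O(1).
$$
Call source $i$ *bright* if $S_i>x$, and let $K_n$ be the number of bright sources among the first $n$. Put
$$
Z_i=\frac{Y_i-A_iS_i-b_i}{\sqrt{A_iS_i+b_i}},\qquad\pi_i=P(S_i\le x\mid Y_i).
$$
Eventually,
$$
\frac M4\le K_n\le2M,\qquad\sum_{i\le N,\ \text{bright}}Z_i^2\le Mm^{2/3},\qquad
\sum_{i\le n,\ \text{not bright}}\log\frac1{\pi_i}\le M+2\log m .
$$
The first statement follows from Chernoff's bound at $N/2$ and $N$. The second follows from Chebyshev's inequality, since the sum has mean $M$ and variance $O(M)$. The third follows from Ville's inequality, since the independent variables $1\{S_i\le x\}/\pi_i+1\{S_i>x\}$ have mean $1+M/N$.

If $F$ agrees with $F_0$ on $(0,x]$, then $p_{i,F}(Y_i)\ge\pi_ip_i(Y_i)$. The sources that are not bright therefore contribute at least $-M-2\log m$ to $\ell_n(F)$.

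Stirling's formula gives $g(y;\mu)\ge(e\sqrt{y+1})^{-1}e^{-(y-\mu)^2/\mu}$. Together with (A.3), this shows that for a bright source and $s\in[S_i-\sqrt{S_i},S_i]$,
$$
g(Y_i;A_is+b_i)\ge S_i^{-1/2}e^{-C(1+Z_i^2)},\qquad p_i(Y_i)\le S_i^{-1-\beta_*}e^{C(1+Z_i^2)}. \tag{A.18}
$$
For the second bound, note that either $Y_i\ge A_iS_i/2$ or $Z_i^2\ge cS_i$.

Hence an atom of mass $q$ at $S_i$ makes the contribution of source $i$ at least
$$
\log q+(\beta_*+\tfrac12)\log S_i-C(1+Z_i^2).
$$
If instead $F\ge qF_0$ as measures on $(0,S_i)$, integrating (A.18) shows that the contribution is at least $\log q-C(1+Z_i^2)$. Since $\ell_n$ is weakly continuous, we may evaluate it at weak limits of members of $\Theta_B$.

For (i), keep the hazard rate of $F_0$ except at the $K$ largest of $S_1,\dots,S_n$. At the largest, place an atom carrying all the remaining mass. At each of the other $K-1$, place an atom carrying half the remaining mass. The first kind of atom is the limit of a steep final piece and needs one new breakpoint. The second kind is the limit of a short steep piece and needs two. So the resulting $F$ is a weak limit from $\Theta_{B_0+2K-1}$.

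Below the largest flux, $F\ge2^{-K}F_0$, and the atom at $S_i$ has mass at least $2^{-K}\bar F_0(S_i)$. Thus
$$
\ell_n(F)\ge\frac K2\log x-O(Mm^{2/3})=K\alpha m-o(m).
$$

For (ii), keep $F_0$ on $(0,x]$ and divide the remaining mass equally among the $K_n$ bright fluxes. Alternating nearly flat and very steep pieces shows that this is a weak limit from $\Theta_{B_0+2K_n}$. Each atom has mass at least $1/(2N)$. Therefore
$$
\ell_n(F)\ge K_n\{(\beta_*+\tfrac12)\log x-m-O(m^{2/3})\},
$$
which is the stated bound. ∎

### A.7. Proofs of Theorems 2 and 3 and the corollaries

We work on the event of probability one on which Lemma 2(ii) holds and the two propositions hold for all rational $\gamma$ and $\kappa'$ and all $K$. Take $\gamma$ slightly larger than $1/\beta_*$ in (A.12). For every $\epsilon>0$ and all large $n$,
$$
G_n(B_0+d)\le\{\lceil d/2\rceil\alpha+\epsilon(B_0+d)\}\log n\qquad\text{for all }d\ge0. \tag{A.19}
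$$

*Proof of Theorem 2.* The case $B<B_0$ was proved in Section A.2. For $B\ge B_0$, combine (A.19) with Proposition 2(i), the monotonicity of $G_n$ and $G_n(B_0)\ge0$. ∎

*Proof of Theorem 3.* In every case $\lambda_n=o(n)$, so values $B<B_0$ are not selected for large $n$.

(a) For $d\ge1$ we have $B_0+d\le(B_0+1)d$. With $\epsilon$ small, (A.19) gives $G_n(B_0+d)<d\lambda_n$ for all $d\ge1$ simultaneously. Hence $\hat B_n=B_0$, and Theorem 1 applies.

(b) By Theorem 2, $B_0+1$ is preferred to $B_0$. For $d\ge2$ we have $\lceil d/2\rceil-1\le(d-1)/2$. By (A.19) and Theorem 2,
$$
G_n(B_0+d)-G_n(B_0+1)\le(d-1)\{\alpha/2+(B_0+3)\epsilon\}\log n<(d-1)\lambda_n
$$
for small $\epsilon$. So $\hat B_n=B_0+1$.

By Lemmas 1 and 2, only the last breakpoint of $\hat\theta_n$ can exceed $e^{u_*}$. If $\hat\beta$ is the last slope, (A.7) then gives $U(\hat\theta_n)\le1+\log(1\vee\hat\beta)$. Since $\ell_n(\hat\theta_n)=(\alpha+o(1))\log n$, (A.11) with $\gamma>1/\beta_*$ gives $\hat\beta\ge n^{\alpha-o(1)}$.

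(c) and (d) Again $B_0+1$ is preferred to $B_0$. In case (d), put $\lambda=0$ in the definition of $\kappa$. In both cases $\kappa$ solves
$$
\alpha\{1-(1+2\beta_*)\kappa\}=2\lambda .
$$
Let $0<\kappa'<\kappa$. By Proposition 2(ii), the maximum in (3) is at least $cN^{\kappa'}m$. By (A.5), it is at most $C\hat B_nm$. Thus $\liminf\log\hat B_n/\log n\ge\kappa$, which is also trivially true when $\kappa=0$.

Now let $\lambda>0$ and $\kappa<\kappa'<1$, with $\gamma=(1-\kappa')/\beta_*$ rational. Uniformly in $B\ge m^3N^{\kappa'}$, (A.12) gives
$$
G_n(B)\le Bm\Bigl[\frac\alpha2\{1-(1+2\beta_*)\kappa'\}_++o(1)\Bigr]<(B-B_0)\lambda_n .
$$
No such $B$ is selected. Letting $\kappa'$ decrease to $\kappa$ completes the proof. ∎

*Proof of Corollary 1.* Theorem 3 with $\lambda=1$ covers every case except $\beta_*=1/2$. In that case let $x=zn^2$, where $z$ is a large constant.

Consider the event that one source $i\le n$ has $S_i>x$ and $|Z_i|\le2$, while all other fluxes are at most $x/2$. Its probability is at least
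$$
\tfrac34\,n\bar F_0(x)\{1-\bar F_0(x/2)\}^{n-1},
$$
which has a positive limit. After removing an event of probability $o(1)$, we may also assume that $\tilde\theta_n$ lies in a fixed compact neighborhood of $\theta_0$, and that $Y_k\le3A_kx/4+b_k$ for all $k\ne i$.

Move all the mass of $F_{\tilde\theta_n}$ above $S_i$ to the point $S_i$. The result is a weak limit from $\Theta_{B_0+1}$. By (A.3) and the first bound in (A.18), the probability of $Y_i$ is multiplied by at least $c\sqrt x$, where $c$ does not depend on $z$. By (A.1), the probability of each other count decreases by at most $e^{-cx}$. By (A.3), this is a fraction of at most $n^{-2}$ of that probability. Hence
$$
G_n(B_0+1)-G_n(B_0)\ge\log n+\tfrac12\log z-C>\log n
$$
when $z$ is large enough. On this event BIC does not select $B_0$. ∎

*Proof of Corollary 2.* For $0<\gamma<1/\beta_*$, (A.3) gives
$$
P\Bigl(\max_{i\le n}Y_i\le n^\gamma\Bigr)\le\exp(-cn^{1-\gamma\beta_*}),
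$$
which is summable in $n$. Almost surely, the penalty (4) therefore satisfies $\liminf\lambda_n/\log n\ge1/\beta_*>\alpha$. By (A.4), $\lambda_n=O(\log n)$. Theorem 3(a) applies. For all large $n$, $\hat\theta_n$ is then a maximizer over $\Theta_{B_0}$, and Theorem 1 gives the normal limit. ∎
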